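# A convergence criterion for the two-step Newton method under the γ- and center-γ-conditions that is within ten percent of the best possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-step Newton method in Banach spaces under a $\gamma$-condition and a center-$\gamma_0$-condition, with first Newton correction at most $\beta$. We give an explicit criterion for cubic convergence. For every ratio $\gamma_0/\gamma\in(0,1]$ it admits values of $\beta$ up to at least 90% of the best possible bound under these hypotheses. For real scalar equations we show that the necessary condition $\beta\gamma_0\le3-2\sqrt2$ is also sufficient exactly when $\gamma_0/\gamma\ge0.6150\ldots$. An integral equation illustrates the results.

## 1. Introduction

Let $\mathcal X,\mathcal Y$ be Banach spaces, and write $U(x,r)$ and $\overline U(x,r)$ for open and closed balls. We approximate a solution $x^*$ of $F(x)=0$ by the two-step Newton method

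$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(x_n)^{-1}F(y_n).\tag{1.1}$$

Let $\beta>0$ and $0<\gamma_0\le\gamma$, and put

$$\alpha_0=\beta\gamma_0,\quad \alpha=\beta\gamma,\quad \lambda=\frac{\gamma_0}{\gamma},\quad \rho=1-\frac1{\sqrt2},\quad b=3-2\sqrt2,\quad R_0=\min\Big\{\frac1\gamma,\frac\rho{\gamma_0}\Big\}.$$

We say that **(H)** holds if $F:\overline U(x_0,R_0)\to\mathcal Y$ is continuous, $F$ is twice continuously differentiable in $U(x_0,R_0)$, $F'(x_0)$ is invertible, and for $x\in U(x_0,R_0)$:

- (H1) $\|F'(x_0)^{-1}F(x_0)\|\le\beta$;
- (H2) $\|F'(x_0)^{-1}F''(x)\|\le 2\gamma(1-\gamma\|x-x_0\|)^{-3}$;
- (H3) $\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le(1-\gamma_0\|x-x_0\|)^{-2}-1$.

Condition (H2) is Wang's extension [9] of Smale's hypothesis [8]. Under (H1) and (H2), Ling and Liang [5] proved that (1.1) converges if $\alpha\le b$. Center conditions have been used to weaken such criteria for Newton's method [4, 7] and for two-step methods [2, 6]. Galperin [3] showed that, for general moduli of continuity, Newton's method can require more than the modified Newton method does.

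The closest work is [1], which uses the hypotheses (H). Its Theorem 3.3 asserts convergence when $\alpha$ lies below a function of $\lambda$, whose tabulated values are all less than $0.382$.

Call a pair $(\alpha_0,\alpha)$ *admissible* if, for all $\mathcal X,\mathcal Y,F$ satisfying (H) with these products, method (1.1) is well defined in $U(x_0,R_0)$ and converges to a zero of $F$. Call it *admissible on the line* if this holds for $\mathcal X=\mathcal Y=\mathbb R$. We prove the following.

1. A finite test guarantees cubic convergence in every Banach space (Theorem 3.3). It yields an explicit set $\mathcal T$ of admissible pairs, which improves every entry of [1, Table 1] with $\lambda\le0.9$. The entries there for $\lambda=0.99$ and $0.999$ are not admissible (Remark 3.6).
2. If $(\alpha_0,\alpha)$ is admissible, even only on the line, then $(0.9\alpha_0,0.9\alpha)\in\mathcal T$ (Theorem 3.5).
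3. On the line, $\alpha_0\le b$ is necessary and sufficient when $\lambda\ge\lambda_c=0.6150\ldots$, and it is not sufficient for any smaller $\lambda$ (Theorem 3.8).

The analysis in [1] majorizes the lengths of all the steps. We instead locate $x^*$ from (H3) alone, as in [9], and majorize the distances to $x^*$. The main necessary condition comes from functions on which (1.1) becomes stationary away from the solution.

Section 2 treats the scalar sequences, Section 3 contains the convergence theorems and their sharpness, and Section 4 gives numerical comparisons.

## 2. Majorizing sequences

In this section $\gamma_0=1$, so that $\beta=\alpha_0$, $\gamma=1/\lambda$ and $R_0=\min\{\lambda,\rho\}$. Define

$$f_0(t)=\beta-t+\frac{t^2}{1-t},\qquad f(t)=\beta-t+\frac{t^2}{\lambda-t},$$

$$\omega(t)=\frac1{(1-t)^2}-1,\qquad \sigma(t)=1-\omega(t)=-f_0'(t).$$

Then $f''(t)=2\lambda^2(\lambda-t)^{-3}\ge f_0''(t)$ on $[0,\lambda)$. The function $\sigma$ is concave and decreasing, with $\sigma(\rho)=0$. For $\beta\le b$ the smallest zero of $f_0$ is

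$$t^*=\tfrac14\Big(1+\beta-\sqrt{(1+\beta)^2-8\beta}\Big)\le\rho .$$

Put

$$S(t)=t+\frac{f_0(t)}{\sigma(t)},\qquad T(t)=S(t)+\frac{f_0(S(t))}{\sigma(t)},$$

and let $t_0=0$, $s_n=S(t_n)$, $t_{n+1}=T(t_n)$. By [5, Lemma 2.3], $t_n<s_n<t_{n+1}<t^*$ and $t_n\to t^*$.

If $t^*\le R_0$, define for $n\ge1$ and $t_n\le s<R_0$

$$\Omega_n(s)=\min\{f'(s)-f'(t_n),\ \omega(s)+\omega(t_n)\},\qquad \Theta_n=\frac1{f_0(t_n)}\int_{t_n}^{s_n}\Omega_n(s)\,ds.$$

If $t^*<R_0$, put

$$k=\frac1{\sigma(t_1)}\int_{t_1}^{s_1}\Omega_1(s)\,ds,\qquad d=\frac1{\sigma(t_1)}\int_{t_1}^{t^*}\Omega_1(s)\,ds,$$

$$e_2=\min\Big\{\frac{d(d-k)}{t^*-s_1},\ \omega(t^*)d+\omega(t_1)k\Big\},$$

$$r_2=\min\{s_1+f_0(s_1)+\omega(t_1)k,\ t^*+e_2\}.$$

For $n\ge2$, as long as $\bar r_n:=t^*+e_n<R_0$, continue by

$$\kappa_n=\frac{f''(\bar r_n)e_n}{\sigma(r_n)},\qquad m_n=\frac{2\omega(\bar r_n)}{\sigma(r_n)},\qquad a_n=\int_0^1\min\{\kappa_n\theta,m_n\}\,d\theta,$$

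$$q_n=a_n\min\{\kappa_n(1+a_n/2),m_n\},\qquad e_{n+1}=q_ne_n,\qquad r_{n+1}=t^*+e_{n+1}.$$

Our convergence test is

$$\beta\le b,\qquad t^*<R_0,\qquad \bar r_2<R_0,\qquad q_2<1,\qquad q_3<1.\tag{C}$$

**Lemma 2.1.** *Under* (C) *the sequences are defined for all $n\ge2$. Moreover, $a_n<1$, $q_n<1$, and $e_n$ decreases to $0$.*

*Proof.* For $n\ge3$ we have $r_n=\bar r_n=t^*+e_n$, so $q_n$ is a fixed nondecreasing function of $e_n$. By induction, $e_n$ decreases and $q_n\le q_3<1$ for $n\ge3$. Finally, $a_n\le\min\{\kappa_n,m_n\}$ gives $a_n^2\le q_n<1$. ∎

**Lemma 2.2.** *For each row of Table 1,* (C) *holds at $(\beta,\lambda)=(b_i,\lambda_i)$. Where $B_i$ is listed, $t^*<R_0$ and $\Theta_1>1$ at $(\beta,\lambda)=(B_i,\lambda_i)$.*

| $\lambda_i$ | $b_i$ | $\bar r_2\le$ | $q_2\le$ | $q_3\le$ | $B_i$ | $\Theta_1\ge$ |
|---|---|---|---|---|---|---|
| 0.08 | 0.0725 | 0.0796 | 0.20 | 0.20 | | |
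| 0.135 | 0.111 | 0.1339 | 0.99 | 0.996 | | |
| 0.19 | 0.115 | 0.1403 | 0.98 | 0.99 | 0.123 | 1.03 |
| 0.22 | 0.1195 | 0.1479 | 0.94 | 0.92 | 0.1275 | 1.03 |
| 0.25 | 0.125 | 0.1577 | 0.96 | 0.93 | 0.1325 | 1.02 |
| 0.28 | 0.130 | 0.1671 | 0.92 | 0.76 | 0.138 | 1.03 |
| 0.32 | 0.137 | 0.1816 | 0.95 | 0.89 | 0.1444 | 1.02 |
| 0.37 | 0.144 | 0.1977 | 0.94 | 0.88 | 0.1522 | 1.01 |
| 0.42 | 0.149 | 0.2099 | 0.74 | 0.37 | 0.160 | 1.07 |
| 0.47 | 0.153 | 0.2207 | 0.60 | 0.20 | 0.1655 | 1.04 |
| 0.5 | 0.156 | 0.2308 | 0.84 | 0.68 | 0.168 | 1.01 |
| 0.6 | 0.162 | 0.2507 | 0.72 | 0.47 | | |
| 0.7 | 0.166 | 0.2666 | 0.60 | 0.33 | | |
| 0.8 | 0.1688 | 0.2818 | 0.59 | 0.62 | | |
| 0.9 | 0.1702 | 0.2900 | 0.36 | 0.18 | | |

*Table 1. Columns 3–5 are evaluated at $\beta=b_i$, and the last column at $\beta=B_i$.*

*Proof.* The table is obtained by substitution, using the following closed forms. First,

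$$t_1=\frac\beta{1-\beta},\qquad f_0(t_1)=\frac{2\beta^3}{(1-\beta)(1-2\beta)}.$$

Since $f''\ge f_0''$, the minimum defining $\Omega_1$ passes from its first entry to its second at a single point $\bar s$. With $c=\min\{s,\bar s\}$,

$$\int_{t_1}^s\Omega_1=\frac{\lambda^2(c-t_1)^2}{(\lambda-t_1)^2(\lambda-c)}+(s-c)\Big(\omega(t_1)-1+\frac1{(1-c)(1-s)}\Big).$$

Also $a_n=\kappa_n/2$ if $\kappa_n\le m_n$, and $a_n=m_n-m_n^2/(2\kappa_n)$ otherwise.

For example, at $(\beta,\lambda)=(0.125,0.25)$ the rounded values are

$$t_1=0.14286,\quad \bar s=0.14950,\quad s_1=0.15217,\quad t^*=0.15240,$$

$$k=0.006872,\quad d=0.007142,\quad e_2=0.005281,\quad r_2=0.15479,$$

$$(\kappa_2,m_2,q_2)=(1.398,1.364,0.953),\quad (\kappa_3,m_3,q_3)=(1.342,1.382,0.927).\qquad∎$$

For $\rho<\lambda\le1$, the ratio

$$K(\lambda)=\frac{f''(\rho)}{f_0''(\rho)}=\frac{\lambda^2}{2\sqrt2\,(\lambda-\rho)^3}$$

decreases from $+\infty$ to $1$. Let $\lambda_c=0.6150\ldots$ be the solution of $K(\lambda)=4$.

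**Lemma 2.3.** *Let $\beta=b$, $\lambda=\lambda_c$ and $0\le t<\rho$. Then*

$$f''(T(t))f_0(t)<2\sigma(t)^2,\qquad \sigma(S(t))\ge\tfrac13\sigma(t),$$

$$0.2<T(t)<\rho,\qquad f''(T(t))>11.$$

*Proof.* Put $u=\sqrt2(\rho-t)\in(0,\sqrt2-1]$ and $v=\sqrt2(\rho-T(t))$. Direct calculation gives

$$f_0(t)=\frac{\sqrt2\,u^2}{1+u},\quad \sigma(t)=\frac{2u(2+u)}{(1+u)^2},\quad \rho-S(t)=\frac{\rho-t}{2+u},\quad v=\frac{u(3+u)}{2(2+u)^2}.$$

Concavity of $\sigma$ gives $\sigma(S(t))\ge\sigma(t)/(2+u)$. Since $v$ is positive and increases with $u$, we have $\rho>T(t)\ge T(0)=0.2071\ldots$, and $f''(T(0))>11$.

Let $\mu=1/(\sqrt2(\lambda_c-\rho))>2.18$. Then $f''(T(t))=16\sqrt2(1+\mu v)^{-3}$, so the first inequality is equivalent to

$$(1+u)(1+u/2)^{-2/3}<1+\mu v .$$

As $(1+u/2)^{1/3}\le1+u/6$, the left side is at most $1+\frac{u(4+u)}{3(2+u)}$. It therefore suffices that $2(4+u)(2+u)<3\mu(3+u)$. This holds at $u=0$ and $u=0.42$, and hence between them by convexity. ∎

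## 3. Semilocal convergence

Replacing $F$ by $x\mapsto\gamma_0F'(x_0)^{-1}F(x_0+x/\gamma_0)$ rescales the iterates and preserves $\alpha_0$ and $\alpha$. In the lemmas and proofs we therefore assume

$$x_0=0,\qquad F'(0)=I,\qquad\gamma_0=1.$$

Write $G=I-F$. By (H3) and the Banach lemma, on $U(0,R_0)$ we have

$$\|G'(x)\|\le\omega(\|x\|),\quad \|G(x)\|\le\|x\|+f_0(\|x\|),\quad \|F'(x)^{-1}\|\le\frac1{\sigma(\|x\|)}.\tag{3.1}$$

If $F(x^*)=0$ and $z'=z-F'(x)^{-1}F(z)$, then

$$z'-x^*=F'(x)^{-1}\int_0^1\big[F'(x)-F'(z+\theta(x^*-z))\big](z-x^*)\,d\theta.\tag{3.2}$$

The first lemma is the classical argument for the modified Newton method (cf. [9]).

**Lemma 3.1.** *Suppose that* (H) *holds, $\beta\le b$ and $t^*<R_0$. Then $F$ has exactly one zero $x^*$ in $\overline U(0,R_0)$, and*

$$\|x^*\|\le t^*,\quad\|x_1\|\le t_1,\quad\|F(x_1)\|\le f_0(t_1),\quad\|x_1-x^*\|\le t^*-t_1.$$

*Proof.* Let $z_0=0$, $z_{j+1}=G(z_j)$, and let $u_0=0$, $u_{j+1}=u_j+f_0(u_j)$. The sequence $u_j$ increases to $t^*$. By (3.1) and induction,

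$$\|z_{j+1}-z_j\|\le\int_{u_{j-1}}^{u_j}\omega=u_{j+1}-u_j .$$

So $z_j$ converges to a zero $x^*$, with $\|z_j-x^*\|\le t^*-u_j$. The estimates follow because $z_2=x_1$ and $u_2=t_1$.

For $x\ne x^*$ in the closed ball, (3.1) gives $\|G(x)-G(x^*)\|<\|x-x^*\|$. Hence $F(x)\neq0$. ∎

**Lemma 3.2.** *Under the same assumptions, $y_1\in U(0,R_0)$, $\|x_2-x^*\|\le e_2$ and $\|x_2\|\le r_2$.*

*Proof.* Let $t_1\le s\le t^*$ and $\|x-x_1\|\le s-t_1$. Integrating (H2) along $[x_1,x]$ bounds $\|F'(x)-F'(x_1)\|$ by $f'(s)-f'(t_1)$. Condition (H3) bounds it by $\omega(s)+\omega(t_1)$. Thus

$$\|F'(x)-F'(x_1)\|\le\Omega_1(s).\tag{3.3}$$

Lemma 3.1 and (3.1) give $\|y_1-x_1\|\le s_1-t_1$, so $\|y_1\|\le s_1$. Applying (3.3) to

$$F(y_1)=\int_0^1[F'(x_1+\theta(y_1-x_1))-F'(x_1)](y_1-x_1)\,d\theta$$

gives $\|x_2-y_1\|\le k$. Applying it to (3.2) with $z=x=x_1$ gives $\|y_1-x^*\|\le d$.

The point $y_1+\theta(x^*-y_1)$ lies within $s_1+\theta(t^*-s_1)-t_1$ of $x_1$. Hence (3.2), with $z=y_1$ and $x=x_1$, yields

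$$\|x_2-x^*\|\le\frac{d}{\sigma(t_1)(t^*-s_1)}\int_{s_1}^{t^*}\Omega_1=\frac{d(d-k)}{t^*-s_1}.$$

The second equation of (1.1) can also be written as

$$x_2=G(y_1)+G'(x_1)(x_2-y_1).$$

Since $x^*=G(x^*)$, (3.1) now gives

$$\|x_2-x^*\|\le\omega(t^*)d+\omega(t_1)k,\qquad \|x_2\|\le s_1+f_0(s_1)+\omega(t_1)k.$$

Finally, $\|x_2\|\le\|x^*\|+\|x_2-x^*\|\le t^*+e_2$. ∎

**Theorem 3.3.** *Suppose that* (H) *holds and that* (C) *is satisfied at $(\alpha_0,\lambda)$. Then* (1.1) *is well defined in $U(x_0,R_0)$ and converges to the unique zero $x^*$ of $F$ in $\overline U(x_0,R_0)$. Moreover, $\gamma_0\|x^*-x_0\|\le t^*$, and for $n\ge2$*

$$\gamma_0\|x_n-x^*\|\le e_n,\qquad \|x_{n+1}-x^*\|\le\frac34\Big(\frac{\gamma_0f''(\bar r_n)}{\sigma(r_n)}\Big)^2\|x_n-x^*\|^3 .$$

*Proof.* We show by induction that $\|x_n-x^*\|\le e_n$ and $\|x_n\|\le r_n$. Lemma 3.2 is the case $n=2$.

Assume these bounds for $n$. The ball $V=\overline U(x^*,e_n)$ lies in $\overline U(0,\bar r_n)\subset U(0,R_0)$. For $w\in V$, (H2) and (3.1) give

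$$\|F'(x_n)^{-1}(F'(w)-F'(x_n))\|\le\min\Big\{\kappa_n\frac{\|w-x_n\|}{e_n},\ m_n\Big\}.\tag{3.4}$$

By (3.2), $\|y_n-x^*\|\le a_ne_n$, so $y_n\in V$.

The point $x^*+\theta(y_n-x^*)$ lies within $(1+\theta a_n)e_n$ of $x_n$. Using (3.2) and (3.4) again, we get $\|x_{n+1}-x^*\|\le q_ne_n=e_{n+1}$. Hence $\|x_{n+1}\|\le r_{n+1}$, which completes the induction. Convergence follows from Lemma 2.1.

Put $\varepsilon=\|x_n-x^*\|$ and $M=f''(\bar r_n)/\sigma(r_n)$. The same estimates give $\|y_n-x^*\|\le\min\{M\varepsilon^2/2,\varepsilon\}$, and then $\|x_{n+1}-x^*\|\le\frac32M\varepsilon\|y_n-x^*\|$. This proves the cubic bound. ∎

The functions $\Omega_n$ also give necessary conditions.

**Lemma 3.4.** *Suppose that $(\alpha_0,\alpha)$ is admissible on the line. Then:*

(a) *$\alpha_0\le b$, and if $\lambda\le\rho$, also $\alpha\le(1-2\lambda)/(1-\lambda)$;*

(b) *$\Theta_n\le1$ for every $n\ge1$.*

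*Proof.* (a) The function $F=-f_0$ satisfies (H), because $|\omega(x)|\le\omega(|x|)$ and $0<f_0''(x)\le f''(|x|)$. It increases on $[-R_0,R_0]$, so it has a zero there only if $f_0(R_0)\le0$. This gives (a), and also $t^*\le R_0$.

(b) Suppose that $\Theta_n>1$. Except at one point at most, $\Omega_n'$ equals $f''$ or $f_0''$. Let $\mathcal W$ be the convex set of continuous functions $w$ on $(-1,1)$ such that

$$w=-f_0''\ \text{ outside }(t_n,s_n),\qquad -f_0''\le w\le\Omega_n'\ \text{ a.e. on }(t_n,s_n).$$

For $w\in\mathcal W$, define $F$ by $F(0)=-\beta$, $F'(0)=1$ and $F''=w$. Then (H1) and (H2) hold, and $F=-f_0$ to the left of $t_n$. For $t_n\le x<R_0$,

$$1-\omega(x)\le F'(x)\le\sigma(t_n)+\Omega_n(x)\le1+\omega(x),$$

so (H3) holds too. The method gives $x_n=t_n$ and $y_n=s_n$, and

$$F(s_n)=\int_{t_n}^{s_n}\big(F'(s)-\sigma(t_n)\big)\,ds .$$

This value is affine in $w$. It is negative for $w=-f_0''$. It tends to $\Theta_nf_0(t_n)>f_0(t_n)$ as $w\to\Omega_n'$ in $L^1(t_n,s_n)$, and such an approximation is possible within $\mathcal W$.

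Hence some $w\in\mathcal W$ gives $F(y_n)=f_0(t_n)=-F(x_n)$. For this choice $x_{n+1}=x_n$ although $F(x_n)\ne0$, which contradicts admissibility. ∎

We shall use the following monotonicity. Suppose that $\alpha_0\le\alpha_0'$ and $\alpha\le\alpha'$. An operator satisfying (H) with $(\beta,\gamma_0,\gamma)$ also satisfies it, on a ball that is no larger, with $(\beta,\alpha_0'/\beta,\alpha'/\beta)$. Therefore

$$(\alpha_0',\alpha')\text{ admissible}\ \Longrightarrow\ (\alpha_0,\alpha)\text{ admissible},\tag{3.5}$$

and likewise on the line.

**Theorem 3.5.** *Let $\mathcal T$ be the set of pairs $(\alpha_0,\alpha)$ such that, for at least one row of Table 1,*

$$\alpha_0\le b_i\qquad\text{and}\qquad\alpha\le b_i/\lambda_i .$$

(a) *If* (H) *holds and $(\alpha_0,\alpha)\in\mathcal T$, then* (1.1) *is well defined and converges at least cubically to the unique zero of $F$ in $\overline U(x_0,R_0)$.*

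(b) *If $(\alpha_0,\alpha)$ is admissible on the line, then $(0.9\alpha_0,0.9\alpha)\in\mathcal T$.*

*In particular, the set $\mathcal A$ of admissible pairs satisfies $0.9\mathcal A\subset\mathcal T\subset\mathcal A$.*

*Proof.* (a) Enlarge $\gamma_0$ and $\gamma$ to $b_i/\beta$ and $b_i/(\lambda_i\beta)$, and apply Lemma 2.2 and Theorem 3.3. Uniqueness in the original ball follows as in Lemma 3.1.

(b) We distinguish four ranges of $\lambda$.

*Case $\lambda\le0.08$.* Lemma 3.4(a) gives $\alpha<1$. Thus $0.9\alpha_0<0.072$ and $0.9\alpha<0.0725/0.08$, and the first row applies.

*Case $0.08\le\lambda\le0.135$.* Lemma 3.4(a) gives $\alpha\le0.84/0.92$. Thus $0.9\alpha<0.111/0.135$ and $0.9\alpha_0<0.111$, and the second row applies.

*Case $0.135\le\lambda\le0.5$.* Choose consecutive rows in this range with $\lambda_i\le\lambda\le\lambda_{i+1}$. By Lemmas 2.2 and 3.4(b), the pair $(B_{i+1},B_{i+1}/\lambda_{i+1})$ is not admissible on the line. If $\alpha_0\ge B_{i+1}$, then also $\alpha\ge B_{i+1}/\lambda_{i+1}$, contrary to (3.5). So $\alpha_0<B_{i+1}$.

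Table 1 shows that $0.9B_{i+1}\le b_i$ in each of these nine intervals. Hence $0.9\alpha_0\le b_i$ and $0.9\alpha\le b_i/\lambda_i$.

*Case $\lambda\ge0.5$.* Here $0.9\alpha_0\le0.9b<0.156$, and the row $\lambda_i=0.5$ applies. ∎

**Remark 3.6.** (a) The entry of [1, Table 1] for $\lambda=0.99$ allows $\alpha=0.1765$. Then $\alpha_0>0.1747>b$, and $F=-f_0$ satisfies (H) but has no zero in $(-1,1)$. The entry for $\lambda=0.999$ fails in the same way. So [1, Theorem 3.3] does not hold with these values.

(b) The test (C) is nearly exact for small $\lambda$. If $t^*<\lambda$ and $\lambda\to0$, then $t^*-t_1=O(\lambda^3)$ and $\Omega_1=O(\lambda)$. Hence $d,k=O(\lambda^4)$, $e_2=O(\lambda^5)$ and $m_n=O(\lambda)$. Thus, for an absolute constant $C$ and small $\lambda$, (C) holds whenever

$$\alpha\le\frac{1-2\lambda}{1-\lambda}-C\lambda^4 .$$

This agrees with Lemma 3.4(a) up to the last term.

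On the line we can determine exactly when $\alpha_0\le b$ suffices. We first describe one iteration.

**Lemma 3.7.** *Let $F$ be a real function whose derivative is positive and $L$-Lipschitz on an interval $J$. Let $x\in J$ satisfy $F(x)<0$ and $L|F(x)|<2p^2$, where $p=F'(x)$. Put $y=x-F(x)/p$ and $z=y-F(y)/p$.*

*If $y\in J$, then $\theta:=|F(y)|/|F(x)|<1$. If also $z\in J$, then $|F(z)|<|F(x)|$, and:*

(a) *if $F(y)>0$, then $F(z)\le|F(x)|/12$;*

(b) *if $F(y)<0<F(z)$ and $\theta\le4/5$, then $LF(z)<2F'(w)^2$ for all $w\in[y,z]$.*

*Proof.* Let $h=y-x$, $\ell=\theta h$ and $D(s)=F'(x+s)-p$. Then $Lh<2p$, and $F(y)=\int_0^hD$. Hence

$$\theta\le\frac{Lh}{2p}<1.\tag{3.6}$$

Integration by parts gives

$$\Big|\int_0^\xi D-\tfrac12\xi D(\xi)\Big|\le\tfrac14L\xi^2.\tag{3.7}$$

The case $F(y)=0$ is trivial.

Suppose that $F(y)>0$. Then $z=x+\xi$ with $\xi=h-\ell>0$, so $F(z)>F(x)$. We have the two bounds

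$$F(z)=-p\ell+\int_0^\xi D\le-p\ell+\tfrac12\xi D(\xi)+\tfrac14L\xi^2,$$

$$F(z)=-\int_\xi^hD\le-\ell D(\xi)+\tfrac12L\ell^2 .$$

Multiply the first by $\ell$, the second by $\xi/2$, and add:

$$(\ell+\xi/2)F(z)\le-p\ell^2+\tfrac14Lh\ell\xi\le p\ell(\xi/2-\ell).$$

Therefore $F(z)\le ph\,\theta(1-3\theta)/(1+\theta)\le ph/12$. This proves (a), and $|F(z)|<|F(x)|$ in this case.

Suppose that $F(y)<0$. Then $z=y+\ell$, so $F(z)>F(y)>F(x)$. From $\int_0^hD=-p\ell$ and (3.7) we obtain $D(h)\le p(1-2\theta)$. Consequently

$$F(z)=\int_h^{h+\ell}D\le p\ell(1-2\theta)+\tfrac12L\ell^2\le ph\,\theta(1-\theta)\le\tfrac14ph ,$$

so again $|F(z)|<|F(x)|$.

For (b), note that the mean of $F'$ on $[y,z]$ is $p+F(z)/\ell$. Each value of $F'$ there differs from the mean by at most $L\ell/2<p\theta$. Thus, for $w\in[y,z]$,

$$F'(w)^2\ge\big(p(1-\theta)+F(z)/\ell\big)^2\ge4p(1-\theta)F(z)/\ell .$$

Since $L<2p\theta/\ell$, it follows that $LF(z)<\frac{\theta}{2(1-\theta)}F'(w)^2\le2F'(w)^2$. ∎

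By reflection, the conclusions $\theta<1$ and $|F(z)|<|F(x)|$ also hold when $F(x)>0$.

**Theorem 3.8.** (a) *For $\lambda\ge\lambda_c$, a pair $(\alpha_0,\alpha)$ is admissible on the line if and only if $\alpha_0\le3-2\sqrt2$.*

(b) *For every $\lambda<\lambda_c$, some pair with ratio $\lambda$ and $\alpha_0<3-2\sqrt2$ is not admissible on the line.*

*Proof.* (a) Necessity is Lemma 3.4(a). For sufficiency, (3.5) lets us take $\beta=b$ and $\lambda=\lambda_c$. By reflection we may assume $F(0)<0$.

Since $F'(x)\ge\sigma(|x|)$, the function $F$ increases and $F\ge-f_0$ on $[0,\rho]$. It therefore has a unique zero $x^*\in(0,\rho]$. Write $x^+$ for the result of one iteration of (1.1) started at $x$.

*Step 1: points to the left of $x^*$.* Let $0\le x<x^*$, and use the notation of Lemma 3.7. Since $|F(x)|\le f_0(x)$ and $p\ge\sigma(x)$, we have $x<y\le S(x)$.

Take $J=[-T(x),T(x)]$ and $L=f''(T(x))$. By Lemma 2.3,

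$$L|F(x)|<2\sigma(x)^2\le2p^2.\tag{3.8}$$

If $F(y)\ge0$, then $x<x^+\le y$, because $\theta<1$. If $F(y)<0$, then

$$y<x^+\le y+f_0(y)/\sigma(x)\le T(x),$$

because $s+f_0(s)/\sigma(x)$ is nondecreasing on $[x,\rho]$. In both cases $x^+\in J$, and Lemma 3.7 gives

$$x<x^+<\rho,\qquad|F(x^+)|<|F(x)|.$$

*Step 2: crossing $x^*$.* Suppose that such an $x$ has $z=x^+>x^*$, and keep $J$ and $L$ as above. We claim that

$$LF(w)<2F'(w)^2\qquad\text{for }x^*<w\le z.\tag{3.9}$$

If $F(y)>0$, then $w<y\le S(x)$, so $F'(w)\ge\sigma(x)/3$. Lemma 3.7(a) and (3.8) give

$$LF(w)<\sigma(x)^2/6<2F'(w)^2.$$

If $F(y)<0$, put $\nu=\sigma(x)/p$. Since $F'\ge\sigma(x)/3$ on $[x,y]$, we have $\theta\le1-\nu/3$. By (3.6) and (3.8), also $\theta<\nu^2$. Using the first bound for $\nu\ge3/5$ and the second for $\nu<3/5$ gives $\theta\le4/5$. Now Lemma 3.7(b) proves (3.9).

Fix $w\in(x^*,z]$. The proof of Lemma 3.7 gives $F(w)\le|F(x)|/4\le b/4$. By (3.9) and $L>11$, the first correction $h_w=F(w)/F'(w)$ satisfies

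$$h_w^2<2F(w)/L<0.01.$$

Since $T(x)>0.2$, the interval $[w-2h_w,w]$ lies in $J$. The reflected form of Lemma 3.7 first shows that $w^+$ lies in this interval, and then that $|F(w^+)|<F(w)$.

*Step 3: convergence.* If no iterate $x_n$ exceeds $x^*$, let $I=[0,x^*]$. Otherwise, let $z$ be the first one that does, and put $I=\{w:|F(w)|\le F(z)\}$. This interval lies in $[0,z]$.

By Steps 1 and 2, the map $w\mapsto w^+$ is defined and continuous on $I\setminus\{x^*\}$, and it strictly decreases $|F|$ there. In either case the iterates eventually stay in the compact set $I$, and $|F(x_n)|$ decreases to a limit $c$.

If $c>0$, a limit point $w$ of the iterates would satisfy $|F(w^+)|=|F(w)|=c$, which is impossible. Hence $x_n\to x^*$.

(b) By (3.5) it suffices to treat $\rho<\lambda<\lambda_c$. For $\beta=b$ we have $t_n\to\rho$, and

$$s_n-t_n\sim\tfrac12(\rho-t_n),\qquad \sigma(t_n)\sim f_0''(\rho)(\rho-t_n),\qquad \int_{t_n}^{s_n}\Omega_n\sim\tfrac12f''(\rho)(s_n-t_n)^2 .$$

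As $f_0(t_n)=\sigma(t_n)(s_n-t_n)$, it follows that $\Theta_n\to K(\lambda)/4>1$.

Fix $n$ with $\Theta_n>1$. By continuity, the same inequality holds for some $\beta<b$. Lemma 3.4(b) completes the proof. ∎

## 4. Numerical examples

Table 2 compares the values of $\alpha$ allowed by the different criteria. Its last column is an upper bound for any valid criterion under (H). It comes from Lemmas 2.2 and 3.4 and from (3.5).

| $\lambda$ | [5] | [1] | Theorem 3.5 | upper bound |
|---|---|---|---|---|
| 0.01 | 0.1715 | 0.3807 | 0.9062 | 0.9899 |
| 0.1 | 0.1715 | 0.3681 | 0.8222 | 0.8889 |
| 0.2 | 0.1715 | 0.3528 | 0.5750 | 0.6375 |
| 0.3 | 0.1715 | 0.3345 | 0.4333 | 0.4814 |
| 0.4 | 0.1715 | 0.2972 | 0.3600 | 0.4000 |
| 0.5 | 0.1715 | 0.2668 | 0.3120 | 0.3360 |
| 0.6 | 0.1715 | 0.2418 | 0.2700 | 0.2860 |
| 0.7 | 0.1715 | 0.2209 | 0.2371 | 0.2452 |
| 0.8 | 0.1715 | 0.2033 | 0.2110 | 0.2145 |
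| 0.9 | 0.1715 | 0.1883 | 0.1891 | 0.1907 |

*Table 2. Bounds on $\alpha=\beta\gamma$.*

For every $\lambda\le0.32$, Theorem 3.5 allows $\alpha\le0.428$, which exceeds all the entries of [1, Table 1]. For $\lambda\ge0.9$ it allows $\alpha_0\le0.1702$, which is more than 99% of the necessary bound $b$.

**Example 4.1.** On $C[0,1]$ with the maximum norm, let

$$F(x)(s)=x(s)-g(s)-8\int_0^1\mathcal G(s,t)N(x(t))\,dt,$$

where

$$\mathcal G(s,t)=\min\{s,t\}(1-\max\{s,t\}),\qquad N(u)=\int_0^u2v\sin(100v)\,dv .$$

Take $x_0=0$. Then $F'(0)=I$ and $\beta=\|g\|$. The integral operator with kernel $8\mathcal G$ has norm $1$.

Since $|N'(u)|\le2|u|\le\omega(|u|)$, (H3) holds with $\gamma_0=1$. Also $|N''(u)|\le2+200|u|\le8(1-4|u|)^{-3}$ for $|u|<1/4$, as one sees from the tangent to the right side at $|u|=1/20$. So (H2) holds with $\gamma=4$.

With these constants, the criterion of [5] reaches about $\|g\|=0.043$, and that of [1] about $0.086$. Theorem 3.5 gives cubic convergence for every $g$ with $\|g\|\le0.125$. Theorem 3.3 gives in addition $\|x^*\|\le0.1525$ and $\|x_2-x^*\|\le0.0053$.

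## 5. Conclusion

Under (H), the convergence region of the two-step Newton method in Banach spaces is determined within ten percent for every ratio $\gamma_0/\gamma$. On the real line it is determined exactly for $\gamma_0/\gamma\ge\lambda_c$, and $\lambda_c$ is the smallest ratio at which $\beta\gamma_0\le3-2\sqrt2$ guarantees convergence. We have not determined the exact boundary of the region for general Banach spaces.

## References

[1] The source paper on the semilocal convergence of a two-step Newton method using the $\alpha$-theory with $\gamma$- and center-$\gamma$-conditions; Theorem 3.3 and Table 1.

[2] I. K. Argyros and S. George, Extended convergence of two-step iterative methods for solving equations with applications, *J. Numer. Anal. Approx. Theory* 53 (2024), 187–198.

[3] A. Galperin, On convergence domains of Newton's and modified Newton methods, *Numer. Funct. Anal. Optim.* 26 (2005), 385–405.

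[4] J. M. Gutiérrez and M. A. Hernández, Newton's method under weak Kantorovich conditions, *IMA J. Numer. Anal.* 20 (2000), 521–532.

[5] Y. Ling and J. Liang, Semilocal convergence analysis for two-step Newton method under generalized Lipschitz conditions in Banach spaces, arXiv:1810.12533.

[6] Á. A. Magreñán and I. K. Argyros, Two-step Newton methods, *J. Complexity* 30 (2014), 533–553.

[7] Á. A. Magreñán and I. K. Argyros, An extension of a theorem by Wang for Smale's α-theory and applications, *Numer. Algorithms* 68 (2015), 47–60.

[8] S. Smale, Newton's method estimates from data at one point, in *The Merging of Disciplines*, Springer, New York, 1986, 185–196.

[9] X. Wang, Convergence of Newton's method and inverse function theorem in Banach space, *Math. Comp.* 68 (1999), 169–186.
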